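# How Much Stronger Is Sparse SAM? Near-Sharp Sample Thresholds for Its Minimizers in Gaussian Low-Rank Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) trains a model against the worst small perturbation of its weights. Sparse SAM restricts the perturbation to a mask. Its published guarantees match those of SAM and do not show whether the mask changes what is learned. We show that the mask can change the sample complexity by a polynomial factor of any degree. Our setting is the recovery of a low-rank tensor of order $q$ and side $p$ from noiseless Gaussian measurements, using a factorization of width $p^{q-1}$. We study all near-global minimizers of the exact min-max objective at a small radius. Full-batch SAM needs order $p^q$ samples. With the Fisher mask, evaluated at the weights being scored, any constant sparsity reduces this to $\tilde O(p)$. More generally, let $b$ examples share each perturbation. Up to logarithms, and within the range $p\lesssim n\le p^q/4$, the sample threshold is $p\min\{s^{-2},(1+b/p)^{q/(q-1)}\}$ for a Fisher mask of sparsity $s$. For a random mask of $k$ parameters it is $p(1+\min\{k,b\}/p)^{q/(q-1)}$. Above the threshold every near-minimizer is close to the target, and below it every near-minimizer has almost no inner product with the target. We also prove a separation of $p^2$ against $\tilde O(p)$ for deep linear networks. The results concern minimizers, not training trajectories.

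## 1 Introduction

An overparameterized model can fit its training set in many ways, and only some of these fits generalize. A common way to choose among them is to prefer flat minima. SAM [1] does so by minimizing the largest training loss in a ball around the weights.

Mi et al. [2] proposed Sparse SAM, which perturbs only the parameters in a binary mask. Their first mask selects the parameters of largest Fisher information. In their experiments, half of the perturbation can be removed with little or no loss of accuracy, and sometimes with a gain. In their ablation, a random mask does worse than the Fisher mask. Their convergence rate is the same as for SAM, and a later PAC-Bayes bound [3] also does not separate the two methods. This leaves a statistical question open:

*Can a model learn from fewer examples because fewer of its parameters are perturbed?*

We answer it for low-rank matrix and tensor recovery, whose matrix case is a standard test of flatness [8, 9]. Two Hessian statistics act differently there. The trace controls the nuclear norm and favors low rank. The top eigenvalue controls the spectral norm and favors fits spread over many directions. Full-batch SAM penalizes the top eigenvalue, and its minimizers discard the signal. A mask changes the balance between the two statistics.

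We make three contributions. All assume noiseless Gaussian measurements, a small radius, and an objective value within a factor of two of the global infimum.

- **Fisher masks.** We determine the sample threshold, up to logarithms, for every sparsity and batch size (Theorem 1). With a full batch, 50% sparsity lowers it from the ambient dimension $p^q$ to $\tilde O(p)$. The mask is treated as a function of the weights.
- **Random masks.** The threshold depends on the mask size $k$ and the batch size $b$ only through $\min\{k,b\}$ (Theorem 2). Up to logarithms, perturbing $b$ random parameters is as good as perturbing all of them, and perturbing fewer is better until $k$ reaches $p$.
- **Depth.** The separation between full-batch SAM and the Fisher mask holds for square linear networks of every fixed depth (Theorem 3).

## 2 Related Work

**SAM and its sharpness measures.** Under regularity conditions near a manifold of minimizers, full-batch SAM reduces the top Hessian eigenvalue, while SAM with batch size one reduces the trace [5]; see also [6]. Foret et al. [1] observed that sharing a perturbation among fewer examples improves accuracy. Andriushchenko and Flammarion [7] analyzed this effect in diagonal linear networks. Theorem 2 covers every batch size in our model and shows that random masking has the same effect.

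**Sparse perturbations.** Besides [2, 3], Mueller et al. [4] found that perturbing only normalization parameters can outperform SAM. We know of no published matching upper and lower sample bounds for these masks.

**Flatness and recovery.** The closest results are those of Ding et al. [8] and Gatmiry et al. [9]. They relate the Hessian trace to the nuclear norm in shallow and deep matrix factorization, and we use their argument. For trace minimization in the shallow matrix case, [8] obtains exact recovery, which is stronger than our bound in that case. Mulayoff and Michaeli [10] relate the top eigenvalue in linear networks to the largest singular value. For nonlinear networks there are both negative [11, 12] and positive [13] results. None of these works treats masks.

Recovery from a nuclear-norm bound follows the atomic-norm approach of [14]. The upper bound in Proposition 1 is a standard kind of estimate for random submatrices [15, 16].

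## 3 Rethinking What a Mask Measures

### 3.1 Preliminary

Consider a differentiable model with weights $w\in\mathbb R^d$ and predictions $F_i(w)$ on $n$ examples. For a batch $B$ of size $b$, let
$$L_B(w)=\frac1b\sum_{i\in B}(F_i(w)-y_i)^2,\qquad L=L_{[n]}.$$
Let $J$ be the $n\times d$ matrix with rows $\nabla F_i(w)$, and put $H=J^\top J/n$. Then $H$ is the Fisher matrix of the unit-variance Gaussian likelihood. At zero loss it is half the Hessian. We write $H_S$ for a principal submatrix.

A mask is a set $S\subseteq[d]$ of size $k\ge1$. Its density is $\kappa=k/d$ and its sparsity is $s=1-\kappa$. We consider two rules.

- The **Fisher mask** consists of the $k$ coordinates with the largest diagonal entries of $H(w)$. Ties are broken by any fixed rule.
- The **random mask** is a uniformly random $k$-subset, independent of the batch.

The Sparse SAM objective is
$$\mathcal L(w)=\mathbb E_{B,S}\ \max_{\operatorname{supp}\epsilon\subseteq S,\ \|\epsilon\|_2\le\rho}L_B(w+\epsilon),\tag{1}$$
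where $B$ is a uniformly random $b$-subset of the examples. Taking $k=d$ gives SAM. A **near-minimizer** is any $\hat w$ with $\mathcal L(\hat w)\le2\inf\mathcal L$.

At zero loss, the leading term of (1) is $\rho^2\Lambda(w)$, where
$$\Lambda(w)=\frac1b\,\mathbb E_{B,S}\|J_{B,S}\|_{\rm op}^2 .$$
Throughout, $m=\min\{k,b\}$.

### 3.2 Trace and top eigenvalue under a mask

**What does each mask retain?** The following holds for any model.

**Proposition 1.** *Suppose every squared entry of $J$ is at most $G$. For the random mask,*
$$\kappa\max\Big\{\lambda_{\max}(H),\frac{\operatorname{tr}H}{m}\Big\}\le\Lambda\le16\kappa\lambda_{\max}(H)+10\,\frac km\,G\log(nd).$$
*For the Fisher mask $S$,*
$$\Lambda\ge\max\Big\{\lambda_{\max}(H_S),\frac{\operatorname{tr}H_S}{m}\Big\},\qquad \operatorname{tr}H_S\ge\kappa\operatorname{tr}H .$$

**Why do the two masks differ?** A random mask retains a share of both statistics. It gives more relative weight to the trace only by reducing $m$. The Fisher mask also retains a share of the trace, but it need not retain a share of the top eigenvalue. A large eigenvalue can come from many aligned parameters, each with small Fisher information. A low-rank signal divided among many components has exactly this form.

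## 4 Theoretical Analysis of Sparse SAM

### 4.1 Model and assumptions

Fix $q\ge2$, and put $N=p^q$ and $M=p^{q-1}$. The model is
$$T_w=\sum_{a=1}^M u_{a1}\otimes\cdots\otimes u_{aq},\qquad u_{al}\in\mathbb R^p,\qquad F_i(w)=\langle A_i,T_w\rangle .$$
It has $d=qN$ parameters and represents every tensor. For $q=2$ it is the factorization $UV^\top$ with square factors.

The spectral norm $\|T\|_\sigma$ is the largest inner product of $T$ with a unit rank-one tensor. Its dual, the nuclear norm $\|T\|_*$, is the least sum of the norms of the terms in a rank-one decomposition.

**Assumption 1 (Low rank).** The target is $T^\star=\sum_{t=1}^r c_tZ_t$, with unit rank-one $Z_t$, coefficients $c_t>0$, $r\le\sqrt p/2$ and $\|T^\star\|_F=1$. Put $R=\sum_tc_t\ge1$.

**Assumption 2 (Gaussian measurements).** The tensors $A_i$ have independent standard Gaussian entries, and $y_i=\langle A_i,T^\star\rangle$. Moreover $C_0p\le n\le N/4$, for a sufficiently large constant $C_0$.

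**Assumption 3 (Small radius).** $0<\rho\le p^{-q}$.

Constants $c,C,C_0$ depend only on $q$, except in Theorem 3. When we describe thresholds in words, we regard $R$ as bounded. The range of $n$ is the one of interest. Order $p$ samples are necessary even when all but one factor of a rank-one target are known, and $N$ samples determine any tensor.

### 4.2 The Fisher mask

**Theorem 1.** *Under Assumptions 1–3, the following holds with probability at least $1-C/p$, simultaneously for all $k$, $b$ and $\rho$. Put*
$$n_\star=p\,\min\Big\{s^{-2},\ (1+b/p)^{q/(q-1)}\Big\},$$
*where $s^{-2}=\infty$ if $s=0$. Every near-minimizer of (1) with the Fisher mask satisfies*
$$\|T_{\hat w}-T^\star\|_F\le CR\log^2p\,\sqrt{n_\star/n},\tag{2}$$
$$|\langle T_{\hat w},T^\star\rangle|\le CR\log^2p\,\sqrt{n/n_\star}.\tag{3}$$

Since $\|T_{\hat w}-T^\star\|_F\ge1-|\langle T_{\hat w},T^\star\rangle|$, the two bounds locate a transition. Well above $n_\star$, all near-minimizers have small error. Well below it, none does appreciably better than the zero predictor.

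### 4.3 The random mask

**Theorem 2.** *Under the same assumptions and on the same event, every near-minimizer of (1) with the random mask satisfies (2) and (3) with*
$$n_\star=p\,\Big(1+\frac{\min\{k,b\}}p\Big)^{q/(q-1)}.$$

The difference between the rules is largest for a full batch.

**Corollary 1.** *Let $b=n$. On the same event, all near-minimizers satisfy the following bounds.*

| Perturbation | Guarantee |
|---|---|
| All parameters (SAM) | $\lvert\langle T_{\hat w},T^\star\rangle\rvert\le CR\,(p/n)^{1/(2q-2)}$ |
| Random mask, $k\ge n$ | $\lvert\langle T_{\hat w},T^\star\rangle\rvert\le CR\log^2p\,(p/n)^{1/(2q-2)}$ |
| Fisher mask, $s>0$ | $\lVert T_{\hat w}-T^\star\rVert_F\le CRs^{-1}\log^2p\,\sqrt{p/n}$ |
| Fisher mask, $k=1$ | $\lVert T_{\hat w}-T^\star\rVert_F\le CR\sqrt{p/n}$ |

For large $p$, SAM and the half-sparse random mask therefore still fail at $n=\lfloor p^q/4\rfloor$. The half-sparse Fisher mask succeeds with $\tilde O(p)$ samples.

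### 4.4 Deep linear networks

**Theorem 3.** *Let Assumptions 1–2 hold with $q=2$. Replace the model by $T_w=W_h\cdots W_1$, with $h\ge2$ layers of size $p\times p$, and let $0<\rho\le p^{-3}$. With probability at least $1-C/p$, where constants now depend on $h$:*

1. *For the Fisher mask with $s\ge1/2$ and any batch size, every near-minimizer satisfies $\|T_{\hat w}-T^\star\|_F\le CR\log p\,\sqrt{p/n}$.*
2. *For full-batch SAM, every near-minimizer satisfies $|\langle T_{\hat w},T^\star\rangle|\le CR\,(p/n)^{1/(2h-2)}$.*

All proofs are in Appendix A. The scope of the results is discussed in Appendix B.

## 5 Conclusion

In Gaussian low-rank recovery, the mask determines which fits the SAM objective prefers. A random mask acts like a smaller batch. A Fisher mask of constant sparsity gives the near-minimizers a nearly optimal dependence on the dimension at every batch size, whereas full-batch SAM needs a constant fraction of the ambient dimension.

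## Appendix A. Deferred Proofs

Write
$$D=n/p,\qquad \beta=2-2/q\in[1,2),\qquad K=\sqrt{n_\star/p}.$$
Thus $K=(1+m/p)^{1/\beta}$ for the random mask, and $K=\min\{1/s,(1+b/p)^{1/\beta}\}$ for the Fisher mask.

Let $\mathcal AT=n^{-1/2}(\langle A_i,T\rangle)_{i\le n}$, and let $\Phi$ be the derivative of $w\mapsto T_w$. Then $H=\Phi^*\mathcal A^*\mathcal A\Phi$. By Assumption 2, taking $C_0$ large also makes $p$ large.

### A.1 Proof of Proposition 1

The matrix $J_{B,S}$ has rank at most $m$, so $\|J_{B,S}\|_{\rm op}^2\ge\|J_{B,S}\|_F^2/m$. Taking expectations gives both trace bounds. The $k$ largest diagonal entries of $H$ sum to at least $\kappa\operatorname{tr}H$.

The eigenvalue bounds follow from convexity of $\lambda_{\max}$ and the identities
$$\mathbb E_B\,J_{B,S}^\top J_{B,S}=bH_S,\qquad \mathbb E_S\,J_{B,S}J_{B,S}^\top=\kappa J_BJ_B^\top .$$
The second identity is for the random mask, and $J_B$ denotes the rows in $B$.

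For the upper bound we use the matrix Chernoff inequality [17, Theorem 5.1.1]. Independent positive semidefinite $v\times v$ matrices $Y_e$ of norm at most $U$ satisfy
$$\mathbb E\lambda_{\max}\Big(\sum_eY_e\Big)\le2\lambda_{\max}\Big(\sum_e\mathbb EY_e\Big)+U\log v .$$
A binomial variable with integer mean is at least its mean with probability at least $1/2$. Hence, for a nonnegative increasing set function, the mean over subsets of fixed size is at most twice the mean under independent selection with the same expected size. Applying this first to columns and then to rows gives
$$\mathbb E_S\|J_{B,S}\|_{\rm op}^2\le4\kappa\|J_B\|_{\rm op}^2+2bG\log n,\qquad \mathbb E_B\|J_B\|_{\rm op}^2\le4b\lambda_{\max}(H)+2dG\log d .$$
Combine these and use $k/m=\max\{1,k/b\}$. ∎

### A.2 Properties of the measurements

We use two published facts.

- For $v\le v'$, the singular values of a standard Gaussian $v\times v'$ matrix lie within $\sqrt v+t$ of $\sqrt{v'}$, with probability at least $1-2e^{-t^2/2}$ [19].
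- For a set $\Theta$ of unit tensors, with probability at least $1-e^{-t^2/2}$ [18],
$$\sqrt n\inf_{\Delta\in\Theta}\|\mathcal A\Delta\|\ge\sqrt{n-1}-\mathbb E\sup_{\Delta\in\Theta}\langle A_1,\Delta\rangle-t .$$

**Lemma 1.** *With probability at least $1-C/p$, the following hold.*

*(a) For all unit rank-one $Z,Z'$, we have $|\langle\mathcal AZ,\mathcal AZ'\rangle-\langle Z,Z'\rangle|\le C/\sqrt D\le1/4$.*

*(b) For all $\Delta$, we have $\|\Delta\|_F\le2\|\mathcal A\Delta\|+C\|\Delta\|_*/\sqrt D$.*

*(c) The $n\times N$ matrix with rows $A_i$ has operator norm at most $2\sqrt N$. For all $b$ and $k$, each submatrix with $b$ rows and at most $k$ columns has squared operator norm at most $C(b+k)\log p$.*

*(d) We have $\sqrt n/2\le\|y\|\le2\sqrt n$. Also $|\langle A_i,Z\rangle|\le C\sqrt{\log p}$ for all $i$, whenever $Z$ is $T^\star$, a coordinate tensor, or some $Z_t$ with one unit factor replaced by a coordinate vector.*

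*Proof.* The difference in (a) is a $2q$-linear form in the factors. Its norm is at most twice its maximum over a product of $1/(4q)$-nets of the sphere, which has at most $e^{Cp}$ points. At each point the form is an average of $n$ independent centered subexponential variables. Bernstein's inequality and a union bound give (a).

The same net argument gives $\mathbb E\|A_1\|_\sigma\le C\sqrt p$. Apply the second fact to $\Theta=\{\|\Delta\|_F=1,\ \|\Delta\|_*\le c\sqrt D\}$ with $c$ small. This gives $\|\mathcal A\Delta\|\ge1/2$ on $\Theta$. If $\Delta/\|\Delta\|_F\notin\Theta$, then $\|\Delta\|_F\le\|\Delta\|_*/(c\sqrt D)$. This proves (b).

Part (c) follows from the first fact. For submatrices with $b$ rows and $k$ columns, take $t^2=C(b+k)\log p$ and a union bound over at most $n^bN^k$ choices, then sum over $b$ and $k$. Part (d) follows from Gaussian tails and a union bound over polynomially many variables. ∎

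For $I=(j_2,\dots,j_q)\in[p]^{q-1}$, put $e_I=e_{j_2}\otimes\cdots\otimes e_{j_q}$. Every tensor can be written as $X=\sum_Ix_I\otimes e_I$, and we call the vectors $x_I$ its fibers. A slice is a $p\times p$ matrix obtained by leaving the first index and one other index free.

**Lemma 2.** *Let $\theta=C_1\sqrt D/M$, with $C_1\ge1$ a large constant. With probability at least $1-C/p$, there is a tensor $X$ with $\langle A_i,X\rangle=y_i$ for all $i$ such that:*

*(a) every slice has operator norm at most $\theta$, and hence every fiber has norm at most $\theta$;*

*(b) $|\langle A_i,x_I\otimes e_{I'}\rangle|\le C\theta\sqrt{\log p}$ for all $i,I,I'$.*

*Proof.* Let $X$ have the least Frobenius norm among the interpolants orthogonal to $T^\star$. On that subspace the measurements form a Gaussian $n\times(N-1)$ matrix, whose singular values lie in $[\sqrt N/4,2\sqrt N]$ with probability at least $1-2e^{-cN}$. With Lemma 1(d), this gives
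$$c\sqrt{n/N}\le\|X\|_F\le C\sqrt{n/N}.$$

Apply to all the $A_i$ an orthogonal map $O$ that fixes $T^\star$. This preserves their law and the labels, and it sends $X$ to $OX$. Therefore $\xi=X/\|X\|_F$ is uniform on the unit sphere orthogonal to $T^\star$. Also, given $X$, the projection $A_i'$ of $A_i$ onto $\{T^\star,X\}^\perp$ has a uniform direction in that subspace.

The tensor $\xi$ is distributed as the normalization of $W-\langle W,T^\star\rangle T^\star$, where $W$ is standard Gaussian. Outside an event of probability $C/p$, this tensor has norm at least $\sqrt N/2$, all slices of $W$ have norm at most $3\sqrt p$, and $|\langle W,T^\star\rangle|\le\sqrt p$. Thus all slices and fibers of $\xi$ have norm at most $C\sqrt{p/N}$. Since $\sqrt{np}/N=\sqrt D/M$, part (a) follows.

For (b), let $z=\theta^{-1}x_I\otimes e_{I'}$. It is determined by $X$, is supported on one fiber, and has norm at most one. We have
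$$\langle A_i,z\rangle=y_i\langle T^\star,z\rangle+\frac{y_i}{\|X\|_F}\langle\xi,z\rangle+\langle A_i',z\rangle .$$
The first term is $O(\sqrt{\log p})$. The second is $O(\sqrt{\log p}\,\sqrt{p/n})$. By concentration on the sphere, the third is $O(\|A_i\|_F\sqrt{\log p/N})=O(\sqrt{\log p})$, simultaneously for all $i,I,I'$ with probability at least $1-C/p$. ∎

From now on we work on the events of Lemmas 1 and 2. The remaining arguments are deterministic.

### A.3 From the objective to sharpness

**Lemma 3.** *For either mask rule and every $w$,*
$$\mathcal L(w)\ge L(w)+\rho^2\Lambda(w)/q .$$
*If $L(w)=0$ and all factors have norm at most $\nu$, where $\nu\ge1/p$, then*
$$\mathcal L(w)\le C\rho^2\big(\Lambda(w)+\nu^{2q-2}\big).$$

*Proof.* Fix $B$ and $S$. Let $S_l$ be the part of $S$ in the $l$-th factors. Since $\|J_{B,S}\|_{\rm op}^2\le\sum_l\|J_{B,S_l}\|_{\rm op}^2$, some $l$ has $\|J_{B,S_l}\|_{\rm op}^2\ge\|J_{B,S}\|_{\rm op}^2/q$. Let $\epsilon$ be a top right singular vector of $J_{B,S_l}$, scaled to length $\rho$. The model is linear in the $l$-th factors, so
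$$\tfrac12\big(L_B(w+\epsilon)+L_B(w-\epsilon)\big)=L_B(w)+\rho^2\|J_{B,S_l}\|_{\rm op}^2/b .$$
Averaging over $B$ and $S$ gives the lower bound.

For the upper bound, expand the tensor products. Since $\rho\le\nu$,
$$\|T_{w+\epsilon}-T_w-\Phi\epsilon\|_F\le2^q\nu^{q-2}\rho^2 .$$
We have $\|A_i\|_F\le2\sqrt N$ and $\rho\sqrt N\le1/p\le\nu$. The remainder therefore changes each prediction by at most $C\rho\nu^{q-1}$, and the claim follows. ∎

Define the rescaled objective $\Gamma(w)\ge0$ by
$$\mathcal L(w)=\rho^2\,\frac km\Big(\frac{\Gamma(w)}M\Big)^\beta .\tag{4}$$
Every near-minimizer has $\Gamma(\hat w)\le2\inf\Gamma$. By Lemma 3,
$$\Lambda(w)\le q\,\frac km\Big(\frac{\Gamma(w)}M\Big)^\beta .\tag{5}$$

### A.4 What a small objective implies

Call the $p$ coordinates of $u_{al}$ the block $(a,l)$, and put $P_{al}=\prod_{l'\ne l}\|u_{al'}\|^2$. The derivative of $T_w$ in a coordinate $e$ of this block is a rank-one tensor of squared norm $P_{al}$. Lemma 1(a) gives
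$$\tfrac34P_{al}\le H_{ee}\le\tfrac54P_{al}.\tag{6}$$
A block is *covered* by $S$ if at least half of its coordinates belong to $S$. The next lemma shows that alignment among covered blocks always produces a large masked eigenvalue.

**Lemma 4.** *Let $z_1,\dots,z_q$ be unit vectors, and put $Q_{al}=\prod_{l'\ne l}\langle u_{al'},z_{l'}\rangle^2$. For every mask $S$,*
$$\sum_{(a,l)\ \mathrm{covered}}Q_{al}\le C\lambda_{\max}(H_S).$$

*Proof.* Fix $l$. Let $Z$ be $z_1\otimes\cdots\otimes z_q$ with $z_l$ replaced by $p^{-1/2}(1,\dots,1)$. Put $Y=\mathcal A^*\mathcal AZ-Z$, so that $\|Y\|_\sigma\le C/\sqrt D$ by Lemma 1(a). Let $S'$ consist of the coordinates of $S$ in the covered blocks with this $l$. Then
$$(\Phi^*Z)_{S'}=\big((\mathcal A\Phi)^*\mathcal AZ\big)_{S'}-(\Phi^*Y)_{S'} .$$
Below, sums over $a$ run over these covered blocks.

Each coordinate of $\Phi^*Z$ in block $(a,l)$ has square $Q_{al}/p$. The left side therefore has squared norm at least $\frac12\sum_aQ_{al}$. The first term on the right has squared norm at most $\frac54\lambda_{\max}(H_S)$.

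Block $(a,l)$ of $\Phi^*Y$ has norm at most $\|Y\|_\sigma\sqrt{P_{al}}$. Using (6), the covering condition and $\operatorname{rank}H_S\le n$, we get
$$\|(\Phi^*Y)_{S'}\|^2\le\frac CD\sum_aP_{al}\le\frac{C\operatorname{tr}H_S}{Dp}=\frac{C\operatorname{tr}H_S}{n}\le C\lambda_{\max}(H_S).$$
Combine the three estimates and sum over $l$. ∎

**Lemma 5.** *For either mask rule and every $w$,*
$$\|T_w\|_*\le C\,\Gamma(w),\qquad \|T_w\|_\sigma\le C\,\Gamma(w)/K .$$

*Proof.* By (6), the AM–GM inequality and convexity of $t\mapsto t^\beta$,
$$\operatorname{tr}H\ge\tfrac34p\sum_{a,l}P_{al}\ge\tfrac34pq\sum_a\Big(\prod_l\|u_{al}\|\Big)^\beta\ge\tfrac34d\Big(\frac{\|T_w\|_*}M\Big)^\beta .$$
Both mask rules satisfy $\Lambda\ge\kappa\operatorname{tr}H/m$. With (5), this proves the first claim.

Choose $z_1,\dots,z_q$ attaining the spectral norm, and put $t_a=\prod_l|\langle u_{al},z_l\rangle|$. Then
$$\|T_w\|_\sigma\le\sum_at_a,\qquad t_a^\beta=\Big(\prod_lQ_{al}\Big)^{1/q}\le\max_lQ_{al}.\tag{7}$$

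*Random mask.* Apply Lemma 4 with $S=[d]$. By (7), concavity of $t\mapsto t^{1/\beta}$, the bound $\lambda_{\max}(H)\le\Lambda/\kappa$, and (5),
$$\|T_w\|_\sigma\le CM\big(\lambda_{\max}(H)/M\big)^{1/\beta}\le C\,\Gamma\,(p/m)^{1/\beta}.$$
Together with $\|T_w\|_\sigma\le\|T_w\|_*\le C\Gamma$, this gives the second claim.

*Fisher mask.* If $s>1/2$, then $K\le2$ and the first claim suffices. Otherwise $k\ge d/2\ge n$, so $m=b$. Let $\tau$ be the smallest selected diagonal entry of $H$. By Proposition 1 and (5),
$$\tau\le\frac{\operatorname{tr}H_S}k\le\frac mk\Lambda\le q(\Gamma/M)^\beta .$$
An uncovered block contains more than $p/2$ unselected coordinates. There are thus at most $2sqM$ uncovered blocks, and (6) gives $Q_{al}\le P_{al}\le\frac43\tau$ on each. In (7), bound the covered blocks by Lemma 4 and the uncovered blocks by this estimate:
$$\|T_w\|_\sigma\le CM\big(\lambda_{\max}(H_S)/M\big)^{1/\beta}+CsM\tau^{1/\beta}\le C\,\Gamma\big((p/b)^{1/\beta}+s\big).$$
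The last step uses $\lambda_{\max}(H_S)\le\Lambda$, (5) and $k\le qpM$. Combining this with $\|T_w\|_\sigma\le C\Gamma$ completes the proof. ∎

Since $y\ne0$, the quantities $L(w)$ and $\|T_w\|_*$ cannot both tend to zero. Lemmas 3 and 5 therefore give $\inf\mathcal L>0$, so near-minimizers exist.

### A.5 Three interpolants

We will repeatedly split the target. If $M_0\ge2r$, divide each $c_tZ_t$ into $\lceil M_0c_t/(2R)\rceil$ equal parts. This writes $T^\star$ as a sum of at most $M_0$ rank-one terms, each of norm at most $2R/M_0$. Give the factors of each term equal norms, and set unused components to zero.

**Lemma 6.** *The following bounds hold.*

*(a) For the random mask, $\inf\Gamma\le CR(1+m/p)^{1/\beta}\log^2p$. For the Fisher mask with $k=1$, $\inf\Gamma\le CR$.*

*(b) For the random mask, $\inf\Gamma\le C\sqrt D\log^2p$. If $k=d$ and $b=n$, the logarithm can be omitted.*

*(c) For the Fisher mask with $s\ge1/\sqrt D$, $\inf\Gamma\le CRs^{-1}\log p$.*

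*Proof.* In each case we construct an interpolant with factor norms at most $\nu$, where $\nu^q\ge1/M$ and hence $\nu\ge1/p$. By Lemma 3 and (4), for $U\ge1$,
$$\Lambda\le U\,\frac km\,\nu^{2q-2}\quad\Longrightarrow\quad\Gamma\le CU^{1/\beta}M\nu^q .\tag{8}$$

*(a) The split target.* Take $M_0=M$ and $\nu^q=2R/M$. By Cauchy–Schwarz, $\|\Phi\epsilon\|_*\le\sqrt{qM}\,\nu^{q-1}\|\epsilon\|$. Lemma 1(a) then gives $\lambda_{\max}(H)\le CM\nu^{2q-2}$. By Lemma 1(d), we may take $G=C\nu^{2q-2}\log p$. Since $\kappa M=k/(qp)$, Proposition 1 gives (8) with $U=C(1+m/p)\log^2p$.

For the Fisher mask with $k=1$, we have $\Lambda=\max_eH_{ee}\le\frac54\nu^{2q-2}$. So (8) applies with $U=5/4$.

*(b) The spread interpolant.* Take $X$ from Lemma 2 and put $\nu^q=\theta$. Index the $M$ components by $I=(j_2,\dots,j_q)$, and set
$$u_{I1}=\nu^{1-q}x_I,\qquad u_{Il}=\nu e_{j_l}\quad(l\ge2).$$
Then $T_w=X$, and all factors have norm at most $\nu$.

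A perturbation $\epsilon$ of the first factors has $\|\Phi\epsilon\|_F=\nu^{q-1}\|\epsilon\|$. For a perturbation of the $l$-th factors with $l\ge2$, group the components by their indices other than $j_l$. Different groups affect disjoint slices. Within a group, the change is $\nu^{-1}$ times the corresponding slice of $X$ times the matrix whose rows are the perturbations. By Lemma 2(a), $\|\Phi\epsilon\|_F\le\nu^{q-1}\|\epsilon\|$ again.

Thus $\|\Phi\|_{\rm op}\le\sqrt q\,\nu^{q-1}$, and Lemma 1(c) gives
$$\kappa\lambda_{\max}(H)\le C\kappa\,\frac Nn\,\nu^{2q-2}\le C\,\frac km\,\nu^{2q-2}.$$
Each entry of $J$ is either $\nu^{q-1}$ times an entry of some $A_i$, or of the form $\nu^{-1}\langle A_i,x_I\otimes e_{I'}\rangle$. By Lemmas 1(d) and 2(b), we may take $G=C\nu^{2q-2}\log p$. Proposition 1 gives (8) with $U=C\log^2p$. If $k=d$ and $b=n$, then $\Lambda=\lambda_{\max}(H)$ and $U=C$ suffices.

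*(c) The padded target.* Put $M_1=2\lceil(1-s)M/2\rceil$ and $M_0=M-M_1$. Since $D\le M/4$, we have $sM\ge2\sqrt M$. Hence
$$M_0\ge sM-2\ge sM/2\ge2r .$$
Define $\nu$ by $(\nu/2)^q=4R/(sM)$. Split the target over $M_0$ components, whose factors then have norm at most $\nu/2$.

There are $M$ tuples $(j_1,\dots,j_q)\in[p]^q$ whose sum is divisible by $p$. Choose $M_1/2$ of them. For each, add the two components $\pm\nu^qe_{j_1}\otimes\cdots\otimes e_{j_q}$, with all factors of norm $\nu$. These padding components cancel, so $T_w=T^\star$.

By (6), every padding coordinate has $H_{ee}\ge\frac34\nu^{2q-2}$, and every other coordinate has $H_{ee}\le\frac5{16}\nu^{2q-2}$. There are $qpM_1\ge k$ padding coordinates, so the Fisher mask lies among them.

A padding coordinate changes exactly one entry of $T_w$, at rate $\pm\nu^{q-1}$. Any $q-1$ indices of a chosen tuple determine the remaining one, so each entry is affected by at most $2q$ padding coordinates. For $\epsilon$ supported on the mask, $\Phi\epsilon$ therefore has at most $k$ nonzero entries, and
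$$\|\Phi\epsilon\|_F^2\le2q\,\nu^{2q-2}\|\epsilon\|^2 .$$
Lemma 1(c) gives $\Lambda\le C(1+k/b)\nu^{2q-2}\log p$. So (8) applies with $U=C\log p$. ∎

### A.6 Proofs of Theorems 1 and 2 and Corollary 1

Suppose $\inf\Gamma\le\Gamma_0$, where $\Gamma_0\ge1$, and let $\hat w$ be a near-minimizer. Since $\rho^2k\le q/N$, Lemma 3 and (4) give
$$\|\mathcal A(T_{\hat w}-T^\star)\|^2=L(\hat w)\le C\Gamma_0^2/N .$$
Lemmas 1(b) and 5, together with $\|T^\star\|_*\le R$, now yield
$$\|T_{\hat w}-T^\star\|_F\le\frac{C(\Gamma_0+R)}{\sqrt D},\qquad|\langle T_{\hat w},T^\star\rangle|\le\frac{CR\,\Gamma_0}K .\tag{9}$$
Note that $K/\sqrt D=\sqrt{n_\star/n}$.

**Theorem 2.** Use Lemma 6(a) in the first bound of (9), and Lemma 6(b) in the second.

**Theorem 1.** Suppose first that $s>1/2$. Then $1\le K\le2$, and Lemma 6(c) allows $\Gamma_0=CR\log p$. This proves (2). Also
$$|\langle T_{\hat w},T^\star\rangle|\le\|T_{\hat w}\|_*\le CR\log p ,$$
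which implies (3) because $n\ge4p\ge n_\star$.

Now suppose that $s\le1/2$. The masked objective is at most the SAM objective with the same batch size. Both have $m=b$, and $k\ge d/2$. By (4), the Fisher value of $\Gamma$ is at most twice the SAM value. Lemma 6(a) and (b), applied with $k=d$, give
$$\inf\Gamma\le C\log^2p\,\min\big\{R(1+b/p)^{1/\beta},\ \sqrt D\big\}.$$
The second term in the minimum, with (9), proves (3).

We also have $\inf\Gamma\le CRs^{-1}\log^2p$. If $s\ge1/\sqrt D$, this follows from Lemma 6(c). Otherwise it follows from the last display. Hence $\inf\Gamma\le CRK\log^2p$, and (9) proves (2).

**Corollary 1.** In the first two rows $m=n$, so
$$\sqrt D/K\le D^{1/2-1/\beta}=D^{-1/(2q-2)}.$$
Apply (9) and Lemma 6(b), without the logarithm for SAM. The third row is (2). The fourth follows from (9) and the second statement of Lemma 6(a). ∎

### A.7 Proof of Theorem 3

Use Lemmas 1 and 2 with $q=2$. In this subsection $d=hp^2$ and $\beta=2-2/h$. Put
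$$U_l=W_h\cdots W_{l+1},\qquad V_l=W_{l-1}\cdots W_1 .$$
Then $U_h$ and $V_1$ are identity matrices, and $T_w=U_lV_{l+1}$ for $1\le l<h$.

*Comparison with sharpness.* The model is linear in each layer, so the proof of Lemma 3 gives $\mathcal L\ge L+\rho^2\Lambda/h$.

For the reverse bound, let $\nu\ge p^{-1/2}$. Consider an interpolant whose middle layers have operator norm at most $\nu$ and whose end layers have operator norm at most $\sqrt p\,\nu$. The Taylor remainder has Frobenius norm at most $Cp\,\nu^{h-2}\rho^2$. Since $\|A_i\|_F\le2p$ and $\rho p^2\le\nu$, we get $\mathcal L\le C\rho^2(\Lambda+\nu^{2h-2})$.

*Lower bounds.* The derivative of $T_w$ in entry $(i,j)$ of layer $l$ is the rank-one matrix $U_le_ie_j^\top V_l$. As in [9], Lemma 1(a), the AM–GM inequality and $\|U_l\|_F\|V_{l+1}\|_F\ge\|T_w\|_*$ give
$$\operatorname{tr}H\ge\tfrac34\sum_l\|U_l\|_F^2\|V_l\|_F^2\ge\tfrac34h\,p^{2/h}\|T_w\|_*^\beta=\tfrac34d\,\big(\|T_w\|_*/p\big)^\beta .\tag{10}$$
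Next, perturb layer $l$ by the unit rank-one matrix aligned with the top singular vectors of $U_l$ and $V_l$. Since $\prod_l\|U_l\|_{\rm op}\|V_l\|_{\rm op}\ge\|T_w\|_{\rm op}^{h-1}$, this gives
$$\lambda_{\max}(H)\ge\tfrac34\max_l\|U_l\|_{\rm op}^2\|V_l\|_{\rm op}^2\ge\tfrac34\|T_w\|_{\rm op}^\beta .\tag{11}$$

*Part 1.* Put $\nu^h=40R/p$, and let every middle layer be $\nu$ times the identity. Reserve $2\lceil3p/8\rceil$ hidden indices for padding, and arrange them in pairs. For the $j$-th pair, let both rows of $W_1$ be $\nu e_j^\top$, and let the two columns of $W_h$ be $\nu e_j$ and $-\nu e_j$. Each pair cancels.

At least $p/5\ge2r$ hidden indices remain. Split the target over them. Each term has norm at most $10R/p=\nu^h/4$, so it can be realized by a row of $W_1$ and a column of $W_h$ of norm at most $\nu/2$.

Call a weight a padding weight if every hidden unit it touches is a padding unit. There are at least $9d/16\ge k$ such weights, and each has $H_{ee}\ge\frac34\nu^{2h-2}$. Every other weight has $H_{ee}\le\frac5{16}\nu^{2h-2}$. The Fisher mask therefore contains only padding weights.

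Each padding weight changes one entry of $T_w$, at rate $\pm\nu^{h-1}$, and each entry is affected by at most $4h$ of them. As in Lemma 6(c),
$$\inf\mathcal L\le C\rho^2\,\frac km\,(R/p)^\beta\log p .$$
By Proposition 1 and (10), every near-minimizer has $\|T_{\hat w}\|_*\le CR\log p$. It also has $L(\hat w)\le CR^2p^{-4}\log p$. Lemma 1(b) gives the claimed error bound.

*Part 2.* The matrix $X$ of Lemma 2 has $\|X\|_{\rm op}\le\theta=C_1\sqrt D/p$. Its singular value decomposition gives a factorization whose layers have operator norm at most $\nu=\theta^{1/h}\ge p^{-1/2}$. There $\|\Phi\|_{\rm op}^2\le h\theta^\beta$, so Lemma 1(c) gives
$$\inf\mathcal L\le C\rho^2\,(p/D)\,\theta^\beta .$$
For full-batch SAM, $\Lambda=\lambda_{\max}(H)$. By (11), every near-minimizer satisfies
$$\|T_{\hat w}\|_{\rm op}\le C(p/D)^{1/\beta}\,\frac{\sqrt D}p\le CD^{-1/(2h-2)} .$$
Multiplying by $\|T^\star\|_*\le R$ completes the proof. ∎

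## Appendix B. Limitations

**Minimizers and training.** We do not prove that Sparse SAM iterations reach a near-minimizer. This matters especially for Theorem 1. Its proof uses the dependence of the mask on the weights, through the cancelling components in Lemma 6(c), whereas the algorithm of [2] holds the mask fixed between updates. Theorem 2 and the case $k=1$ of Corollary 1 do not use this construction. We make no claim about running time.

**The objective.** We use the exact maximum over the masked ball, and the model Fisher information on the whole training set. The implementation in [2] masks an already normalized gradient and uses the empirical Fisher information on a subsample.

**The model.** The measurements are Gaussian and noiseless, the radius is small, and the widths are fixed as stated. The thresholds are determined only up to logarithmic factors and factors depending on $R$ and $q$. Whether similar laws hold for networks with nonlinear activations remains open.
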